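# The Uniform Hardcore Lemma without Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**

The uniform hard-core lemma of Barak, Hardt and Kale starts from an algorithm that predicts a boolean function with advantage $\gamma$ on every measure of density $\delta$, and constructs a circuit with error $\delta$. The reduction makes $O(\gamma^{-2}\log\frac1\delta)$ calls to the algorithm and draws $\tilde O(1/(\delta\gamma^6))$ samples to keep its measures dense. We show that the samples can be dispensed with. For every constant $\epsilon>0$ we give a deterministic reduction that makes the same order of calls, draws no samples, and outputs a circuit that uses $O(1)$ random bits and has error $(1+\epsilon)\delta$. Its overhead is polylogarithmic in $1/\delta$ instead of linear. Error below $\delta$ costs a further factor $O(\log\frac1\gamma)$ in calls.

We also show that $\delta$ is the threshold for this phenomenon. When $\gamma$ is small, a black-box reduction with error $(1-\epsilon)\delta$ must inspect $\Omega(1/\delta)$ inputs. Conversely, $\tilde O(1/\delta)$ samples in total suffice for a majority circuit with the essentially optimal error $(\frac12+\epsilon)\delta$.

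Our algorithm lets its measures become sparse and accepts arbitrary answers when they do. It adds up the answers in a saturating counter, which bounds their effect however often this happens.

## 1 Introduction

Impagliazzo's hard-core lemma [10] locates the hardness of a boolean function. If every small circuit errs on a noticeable fraction of the inputs, then on some large set of inputs somewhat smaller circuits can barely beat a coin toss. The lemma is a standard tool for hardness amplification.

Its proofs argue in the opposite direction. One assumes a *weak learner*, which for every dense measure on the inputs supplies a circuit with a small advantage. One then calls it on a sequence of measures and combines the answers into a circuit that is almost always correct. Klivans and Servedio [12] identified this process with boosting. The lemma is called *uniform* when the process is an efficient algorithm, as required for security proofs against uniform adversaries. Holenstein [9] proved such a version, and Barak, Hardt and Kale [2] reduced the number of calls to $O(\gamma^{-2}\log\frac1\delta)$. This number is optimal for black-box proofs [13], and a loss of $\gamma^{-2}$ in circuit size is necessary for any proof [4].

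These reductions have a second cost. The weak learner promises nothing on sparse measures, so they monitor the density of their measures by sampling. Even distinguishing density $\delta$ from density zero takes $\Omega(1/\delta)$ samples. The reduction therefore needs a samplable input distribution, and it is efficient only if $\delta$ is at least inverse polynomial. In this paper we determine when this second cost can be avoided.

### 1.1 Our Results.

Boolean functions take values in $\{-1,1\}$. Fix a distribution $\mathcal D$ on $X=\{0,1\}^n$; in [2] it is uniform. A *measure* is a map $M:X\to[0,1]$, and its *density* is $\mu(M)=\mathbb E_{x\sim\mathcal D}M(x)$. The *error* of a circuit $C$ is $\Pr[C(x)\ne f(x)]$, over $x\sim\mathcal D$ and any random bits of $C$. Throughout, $\delta,\gamma,\epsilon,\eta\in(0,\frac12]$, and in the upper bounds all parameters may depend on $n$.

A *$(\delta,\gamma)$-learner for $f$* is an algorithm $A$ that, with oracle access to a measure $M$ of density at least $\delta$, returns a circuit $C$ of size at most $s$ satisfying
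$$\mathbb E[M f C]\ \ge\ 2\gamma\,\mu(M).\tag{1.1}$$
Equivalently, $\Pr_{x\sim M}[C(x)=f(x)]\ge\frac12+\gamma$, which is the hypothesis of [2]. We assume that a bound on the running time of $A$ on such measures is known. If $A$ exceeds it or gives an invalid output on some other measure, we use a constant circuit as its answer.

**THEOREM 1.1.** *There is a deterministic algorithm $B$ that, given a $(\delta,\gamma)$-learner $A$ for $f$ and oracle access to $f$, always returns a circuit $C'$ that uses $O(\log\frac1\epsilon)$ random bits and has error at most $(1+\epsilon)\delta$. Moreover,*

1. *$B$ makes $T=O(\frac1{\gamma^2}\log\frac1\delta\log\frac1\epsilon)$ calls to $A$.*
2. *$B$ draws no samples and does not depend on $\mathcal D$. It only simulates $A$ and writes down $C'$. A query of $A$ at $x$ is answered using $f(x)$, the values of the earlier circuits at $x$, and $O(T)$ arithmetic operations on numbers of $O(\log\frac1{\delta\gamma\epsilon})$ bits.*
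3. *$C'$ consists of the $T$ circuits returned by $A$ and $O(T\log\frac T\epsilon)$ further gates.*

*The same run also yields a circuit without random bits whose error is at most $2(1+\epsilon)\delta$.*

**COROLLARY 1.2.** *With $O(\frac1{\gamma^2}\log\frac1\delta\log\frac1\gamma)$ calls, $O(\log\frac1\gamma)$ random bits in $C'$, and still no samples, the error can be made smaller than $\delta$.*

The running time per round in [2] carries the factors $\frac1\delta$, $\frac1{\gamma^4}$ and $\log\frac1\eta$, where $\eta$ is the failure probability. Theorem 1.1 removes all three, and it has no failure probability. In particular, if $A$ runs in polynomial time and $1/\gamma$ is polynomial, then $B$ runs in polynomial time even for $\delta=2^{-\Theta(n)}$, and even if $\mathcal D$ cannot be sampled. Any sampling that $A$ itself performs remains part of the cost of simulating $A$.

In exchange, $C'$ is no longer a majority vote, and reaching error $\delta$ exactly costs a logarithmic factor. Our second theorem makes neither concession and uses few samples.

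**THEOREM 1.3.** *Suppose that $B$ may also sample from $\mathcal D$. With $T=O(\frac1{\epsilon\gamma^2}\log\frac1\delta)$ calls to $A$ and a total of*
$$O\Big(\frac{1}{\epsilon^4\delta}\,\log\frac1\delta\,\log\frac T\eta\Big)$$
*samples, it returns with probability $1-\eta$ a majority of $O(T)$ circuits of size at most $s$ whose error is at most $(\frac12+\epsilon)\delta$. Each circuit is evaluated at most once on each sample.*

Taking $\epsilon=\frac14$ recovers the main theorem of [2] with $\tilde O(1/\delta)$ samples in place of $\tilde O(1/(\delta\gamma^6))$. Here $\tilde O$ hides factors polylogarithmic in $1/(\delta\gamma\epsilon\eta)$. The constant $\frac12$ is the optimal one, first attained by Holenstein [9].

Finally, the factor of two between Theorems 1.1 and 1.3 is inherent. The black-box model in the next statement is defined in Section 6.

**THEOREM 1.4.** *For every $\epsilon$ there is $\gamma_0>0$ such that, for $\gamma\le\gamma_0$ and $\delta\le\frac14$, a black-box reduction that achieves error $(1-\epsilon)\delta$ with probability $1-\eta$ must inspect at least $\frac1{3\delta}\ln\frac{\epsilon}{4\eta}$ inputs.*

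Compared to the projection-based reductions, we save on estimation. Vadhan and Zheng [16] extended approximate projections to a uniform min-max theorem, whose application to hard-core sets again computes projections by sampling. Abbas, Chen, Nguyen and de Wolf [1] project only once every $1/\gamma$ rounds, to relative precision $\Theta(\gamma)$. Their algorithm is quantum. A classical implementation of their schedule takes $\tilde O(1/(\delta\gamma^3))$ samples.

Compared to boosters that estimate nothing, we improve the error. The closest such result that we know is the online version of Freund's boost-by-majority [7], due to Beygelzimer, Kale and Luo [3]. It tolerates an additive loss in (1.1), and a $(\delta,\gamma)$-learner satisfies (1.1) on all measures with additive loss $2\delta$. Their analysis then gives error $e^{-\Omega(\gamma^2T)}+O(\delta\sqrt T)$. They also show that a factor $1/\gamma$ must be lost under the additive assumption. We avoid it by using that there is no additive loss on dense measures.

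The table summarizes the comparison, with $T_0=\gamma^{-2}\log\frac1\delta$.

| Reduction | Calls | Samples | Error |
|---|---|---|---|
| Projections [2, Theorem 1.1] | $O(T_0)$ | $\tilde O(1/(\delta\gamma^6))$ | $\delta$ |
| Lazy projections [1], run classically | $O(T_0)$ | $\tilde O(1/(\delta\gamma^3))$ | $\delta$ |
| Boost-by-majority [3, 7] | $O(T_0)$ | none | $O(\delta\sqrt{T_0})$ |
| Theorem 1.1 | $O(T_0\log\frac1\epsilon)$ | none | $(1+\epsilon)\delta$ |
| Corollary 1.2 | $O(T_0\log\frac1\gamma)$ | none | $\delta$ |
| Theorem 1.3 | $O(T_0/\epsilon)$ | $\tilde O(1/(\epsilon^4\delta))$ | $(\frac12+\epsilon)\delta$ |

Several ingredients are borrowed. Capped exponential weights come from MadaBoost [5], and their combination with a drifting margin from SmoothBoost [14]. Truncated sums of circuits appear in the work of Trevisan, Tulsiani and Vadhan [15], and Feldman [6] truncates after every step. Randomized rounding of the sum follows [9, 11]; Gopalan, Prabhakaran and Tankala [8] explain its role in the hard-core lemma through the hinge loss. Our contribution is to use truncation to withstand any number of unrecognized rounds in which the learner has no guarantee.

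## 2 Overview of the proof

We keep a running sum $u(x)$ of the answers of $A$, scaled by a step size, and a slowly growing target margin $R$. The *deficit* of $x$ is $R-f(x)u(x)$. The weight of $x$ is zero at deficit zero, grows exponentially until the deficit reaches $L\approx\log_2\frac1\delta$, and equals one from there on. The potential $\Phi$ is the expected integral of the weight function up to the deficit.

Two facts about $\Phi$ are of a familiar kind. It does not increase in a round whose measure is dense. Also, comparing $u$ with a random threshold gives error about $\Phi/(2(R-L))$.

### 2.1 Sparse rounds.

In a round whose measure is sparse, the answer may increase $\Phi$. Summing these increases would lose a factor $1/\gamma$, and we cannot tell which rounds to discard.

We instead truncate $u$ to $[-R,R]$ after every round. This does not require knowledge of $f$, so the final circuit can do it too. Every deficit is now at most $2R$, which gives $\Phi\le2R\,\mu(M)$. Hence a sparse round can occur only when $\Phi$ is already at most $2R\delta$. One bad answer adds little, and dense rounds add nothing. So $\Phi\le(2R+1)\delta$ at all times, and the error tends to $\delta$ as $R/L$ grows. We reach $R\approx L/\epsilon$ in $O(\log\frac1\epsilon)$ phases by doubling the counter between phases.

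With samples one can skip the sparse rounds and maintain $\Phi\le(1+O(\epsilon))R\delta$. This accounts for the factor of two in Theorem 1.3.

## 3 Weights and Potentials

### 3.1 The weight function.

Let $L=\lceil\log_2(1+1/\delta)\rceil$. Define $w:\mathbb R\to[0,1]$ by
$$w(j)=\frac{2^j-1}{2^L-1}\qquad(j=0,1,\dots,L),$$
with linear interpolation in between, $w=0$ on $(-\infty,0]$ and $w=1$ on $[L,\infty)$. Put $\varphi(v)=\int_{-\infty}^v w$. Both functions are nondecreasing. We write $v_+=\max(v,0)$.

**LEMMA 3.1.** *For every $v\in\mathbb R$ and $|a|\le1$,*

(a) $(v-L)_+\le\varphi(v)\le v_+\,w(v)$,

(b) $\varphi(v+a)\le\varphi(v)+a\,w(v)+a^2\,(w(v)+\delta)$,

(c) $\varphi(2v-L)\le2\varphi(v)$,

(d) $w(v)\le\varphi(v)+\delta L$.

*Proof.* Part (a) holds because $w$ is nondecreasing, vanishes up to $0$, and equals $1$ beyond $L$.

For $0\le j<L$, the slope of $w$ on $(j,j+1)$ is $w(j)+1/(2^L-1)\le w(j)+\delta$. Outside $[0,L]$ it is zero. Thus $0\le w'\le w+\delta\mathbf 1_{[0,L]}$ except at finitely many points, and integration gives (d). It also follows that $\ln(w+\delta)$ is $1$-Lipschitz, so
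$$|w(v+r)-w(v)|\le(e^{|r|}-1)(w(v)+\delta).$$
Integrating over $r$ between $0$ and $a$, and using $e^{|a|}-1-|a|\le a^2$, gives (b).

For (c), if $v\le L$ then $2v-L\le v$. If $v>L$ then $\varphi(2v-L)=\varphi(L)+2(v-L)\le2\varphi(v)$. $\square$

### 3.2 States and rounding.

**DEFINITION 3.1.** *A* state *is a pair $(u,R)$ with $u:X\to\mathbb R$ and $R\ge0$. Its deficit, measure and potential are*
$$v(x)=R-f(x)u(x),\qquad M(x)=w(v(x)),\qquad\Phi=\mathbb E\,\varphi(v(x)).$$
*The state is* bounded *if $|u|\le R$ everywhere. It is* dense *if $\mu(M)\ge\delta$, and* sparse *otherwise.*

**LEMMA 3.2.** *Let $(u,R)$ be a state with $W=R-L>0$, and let $m\ge1$ be an integer. For $i=1,\dots,m$ put $\theta_i=-W+\frac{2Wi}{m+1}$, and let $C'_i(x)$ be $1$ if $u(x)\ge\theta_i$ and $-1$ otherwise. The average error of $C'_1,\dots,C'_m$ is at most*
$$\Big(1+\frac1m\Big)\frac{\Phi}{2W}.$$

*Proof.* Fix $x$. If $C'_i(x)\ne f(x)$, then $f(x)u(x)\le f(x)\theta_i$. The thresholds are symmetric about zero, so the numbers $f(x)\theta_i$ are the numbers $W-\frac{2Wj}{m+1}$ for $j=1,\dots,m$. Each error therefore corresponds to a distinct $j\ge1$ with
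$$\frac{2Wj}{m+1}\le W-f(x)u(x)=v(x)-L.$$
There are at most $\frac{m+1}{2W}(v(x)-L)_+$ such $j$. Apply Lemma 3.1(a), average over $x$, and divide by $m$. $\square$

## 4 Boosting with a Saturating Counter

Decreasing $\gamma$ by a factor less than two, we assume that it is a power of two. Fix a step size $\lambda\le\gamma/16$, also a power of two, and let $\beta=\gamma\lambda$. Write $[z]_R=\max(-R,\min(R,z))$. Figure 1 defines two operations, each of which produces a bounded state $(u',R')$.

> **Step.** Run $A$ on the measure $M$ of $(u,R)$ to obtain $C$. Set $R'=R+\beta$ and $u'=[u+\lambda C]_{R'}$.
>
> **Doubling** (for $R\ge L$). Set $R'=2R-L$ and $u'=[2u]_{R'}$.

*Figure 1: The operations on a state.*

A step is called dense or sparse according to the state in which it starts. An *untruncated step* sets $u'=u+\lambda C$ instead. Below, $\mu=\mu(M)$, and $\Phi'$ is the potential of the new state.

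**LEMMA 4.1. (ONE OPERATION)** *Every step, truncated or not and whatever the circuit $C$, satisfies*
$$\Phi'\le\Phi+\Delta,\qquad\text{where}\quad\Delta=\beta\mu-\lambda\,\mathbb E[MfC]+4\lambda^2(\mu+\delta).\tag{4.1}$$
*Furthermore:*

1. *In a dense step in which (1.1) holds, $\Delta\le-\gamma\lambda\mu/2$.*
2. *A sparse step from a bounded state has $\Phi'\le(2R'+1)\delta$.*
3. *A doubling has $\Phi'\le2\Phi$.*

*Proof.* Truncating $u'$ to $[-R',R']$ truncates the deficit to $[0,2R']$. This cannot increase $\varphi$, which is nondecreasing and vanishes on $(-\infty,0]$. So we may bound the new potential before truncation.

A step changes the deficit of $x$ by $a=\beta-\lambda f(x)C(x)$, and $|a|\le2\lambda\le1$. Lemma 3.1(b) gives (4.1).

For item 1, use $\delta\le\mu$ and $8\lambda\le\gamma/2$ to get
$$\Delta\le\mu\,(\gamma\lambda-2\gamma\lambda+8\lambda^2)\le-\gamma\lambda\mu/2.$$

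For item 2, boundedness gives $0\le v\le2R$. By Lemma 3.1(a), $\Phi\le2R\mu\le2R\delta$. Since $|\mathbb E[MfC]|\le\mu<\delta$, we also have $\Delta\le(\beta+\lambda+8\lambda^2)\delta\le\delta$.

For item 3, the deficit before truncation is $2v-L$, and Lemma 3.1(c) applies. $\square$

**LEMMA 4.2. (MANY STEPS)** *Let $A$ be a $(\delta,\gamma)$-learner. Suppose a sequence of steps leads from a bounded state of potential $\Phi$ to a state $(u^*,R^*)$ of potential $\Phi^*$. Then*
$$\Phi^*\le\max\{\Phi,\ (2R^*+1)\delta\}.$$

*Proof.* Dense steps do not increase the potential. If there is a sparse step, then after the last one the potential is at most $(2R^*+1)\delta$, because $R$ only grows. $\square$

## 5 A Uniform Hard-Core Lemma without Sampling

We now prove the upper bounds. The algorithm of Theorem 1.1 appears in Figure 2.

> **Input:** oracle access to $f$, a $(\delta,\gamma)$-learner $A$, and $\epsilon$.
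>
> Set $\lambda=\gamma/16$ and $k=\lceil\log_2(7/\epsilon)\rceil$. Start from $u=0$, $R=0$.
>
> For phases $j=1,\dots,k$:
> 1. If $j>1$, perform a doubling.
> 2. Perform $2L/\beta$ steps.
>
> **Output:** the circuit $C'$ that uses $k$ random bits to choose $i\in\{1,\dots,2^k\}$ and returns $C'_i(x)$, as in Lemma 3.2 with $m=2^k$.

*Figure 2: The reduction without sampling.*

### 5.1 Proof of Theorem 1.1.

**5.1.1 Error bound.** Let $R_j$ and $\Phi_j$ be the target margin and the potential at the end of phase $j$. The steps of a phase add $2L$ to $R$. Hence $R_1=2L$ and $R_{j+1}=2R_j+L$, so $R_j=(3\cdot2^{j-1}-1)L$. We claim that
$$\Phi_j\le(2R_j+1)\delta.\tag{5.1}$$
The initial potential is zero, so the case $j=1$ follows from Lemma 4.2. If (5.1) holds for $j$, then after the next doubling the potential is at most
$$(4R_j+2)\delta\le(4R_j+2L+1)\delta=(2R_{j+1}+1)\delta.$$
Lemma 4.2 now gives (5.1) for $j+1$.

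At the end, $W=R_k-L\ge2^{k-1}L$. Therefore
$$\frac{\Phi_k}{2W}\le\Big(1+\frac{2L+1}{2W}\Big)\delta\le(1+3\cdot2^{-k})\,\delta.$$
By Lemma 3.2, the error of $C'$ is at most
$$(1+2^{-k})(1+3\cdot2^{-k})\,\delta\le(1+7\cdot2^{-k})\,\delta\le(1+\epsilon)\delta.$$
The same lemma with $m=1$ shows that the sign of $u$ has error at most $2(1+\epsilon)\delta$.

**5.1.2 Running time and size.** The number of calls is $T=32kL/\gamma^2$. The sequence of operations and the values of $R$ are fixed in advance, and $u$ is represented by the list of circuits received so far. To evaluate $M(x)$, we replay the operations at the single point $x$, query $f(x)$, and apply $w$.

Every counter value is a multiple of $\beta$ of magnitude $O(L/\epsilon)$, so it has $b=O(\log\frac T\epsilon)$ bits. Each operation takes $O(b)$ gates. The resulting value of $w$ is an exact rational number of $O(L+b)$ bits. The final comparison $(m+1)(u+W)\ge2Wi$ takes $O(b^2)=O(Tb)$ gates. This proves items 1–3 and completes the proof of Theorem 1.1. $\square$

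**REMARK 5.1.** For uniform $\mathcal D$, the random bits can be moved from $C'$ to $B$. Choose a pairwise independent hash function $H:X\to\{1,\dots,2^k\}$, which takes $O(nk)$ gates, and output the deterministic circuit $x\mapsto C'_{H(x)}(x)$. Its number of errors has mean and variance at most $(1+\epsilon)\delta2^n$. By Chebyshev's inequality, its error is at most $(1+2\epsilon)\delta$ except with probability $2/(\epsilon^2\delta2^n)$.

### 5.2 Error below $\delta$.

Adding a small constant to every measure lowers the density that the learner requires.

**LEMMA 5.1.** *Let $A$ be a $(\delta,\gamma)$-learner and $\rho=\gamma\delta/2$. The algorithm that, given $M$, runs $A$ on $\rho+(1-\rho)M$ is a $(\delta_0,\gamma/2)$-learner for some $\delta_0$ with $\delta/2\le\delta_0\le(1-\gamma/4)\delta$.*

*Proof.* Put $\delta_0=(\delta-\rho)/(1-\rho)$. Then $\delta_0\ge\delta/2$ and $\delta-\delta_0=\rho(1-\delta)/(1-\rho)\ge\gamma\delta/4$. Suppose $\mu=\mu(M)\ge\delta_0$. The measure given to $A$ has density at least $\delta$, so (1.1) yields
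$$\rho+(1-\rho)\,\mathbb E[MfC]\ge2\gamma(1-\rho)\mu.$$
Since $\rho\le\gamma(\delta-\rho)$, we have $\rho/(1-\rho)\le\gamma\delta_0\le\gamma\mu$. Hence $\mathbb E[MfC]\ge\gamma\mu$. $\square$

Apply Theorem 1.1 to this learner with $\epsilon=\gamma/4$. The error is at most $(1+\gamma/4)(1-\gamma/4)\delta<\delta$, which proves Corollary 1.2.

### 5.3 Learners that succeed on average.

A randomized learner may have advantage $\gamma$ only in expectation. We cannot test its answers without samples, but a smaller step size makes testing unnecessary.

**PROPOSITION 5.2.** *Suppose that on every measure of density at least $\delta$, (1.1) holds in expectation over the coins of $A$. Then error $(1+\epsilon)\delta$ can be achieved with probability $1-\eta$, without samples, using $O\big(\frac{L}{\gamma^2\epsilon^2}\log\frac{L}{\gamma\epsilon\eta}\big)$ calls.*

*Proof.* Let $\xi=\epsilon/8$, $W=L\lceil1/\xi\rceil$ and $R^*=W+L$. For a power of two $p\ge1$ chosen below, set $\lambda=\gamma/(16p)$. Perform $T=R^*/\beta$ steps from the state $(0,0)$, with fresh coins for every call and no doubling.

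Put $\Psi=\Phi+\delta L$. By Lemma 3.1(d), $\mu\le\Psi$ in every state. Condition on the history before a dense step. Since $\Delta$ is affine in $\mathbb E[MfC]$, the computation in Lemma 4.1 gives $\mathbb E_A\Delta\le-\gamma\lambda\mu/2$. Also $|\Delta|\le(\beta+\lambda+8\lambda^2)\mu\le2\lambda\mu$, so $|p\Delta/\Psi|\le1$. Using $e^y\le1+y+y^2$ for $|y|\le1$,
$$\mathbb E_A\Big(\frac{\Psi'}{\Psi}\Big)^p\le\mathbb E_A\,e^{p\Delta/\Psi}\le1+\frac\mu\Psi\Big(-\frac{p\gamma\lambda}2+4p^2\lambda^2\Big)\le1.\tag{5.2}$$

Let $\Psi_t$ be the value after step $t$, and let $\Lambda=(2R^*+L+1)\delta$. For $0\le t\le r\le T$, let $G_{t,r}$ be the event that step $t$ is sparse (or $t=0$) and steps $t+1,\dots,r$ are dense. On $G_{t,t}$ we have $\Psi_t\le\Lambda$, by Lemma 4.1. Whether a step is dense is determined before it is taken. So by (5.2), $\Psi_r^p\,\mathbf 1_{G_{t,r}}$ is a supermartingale in $r$.

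One of the events $G_{t,T}$ always occurs. Markov's inequality and a union bound give
$$\Pr[\Psi_T>(1+\xi)\Lambda]\le(T+1)(1+\xi)^{-p}.$$
As $T=16pR^*/\gamma^2$, this is at most $\eta$ for some $p=O(\frac1\epsilon\log\frac L{\gamma\epsilon\eta})$. If $\Psi_T\le(1+\xi)\Lambda$, then Lemma 3.2 with a power of two $m\ge1/\xi$ bounds the error by
$$(1+\xi)^2\Big(1+\frac{3L+1}{2W}\Big)\delta\le(1+\xi)^2(1+2\xi)\,\delta\le(1+\epsilon)\delta.\qquad\square$$

### 5.4 Halving the error with few samples.

We now prove Theorem 1.3. Let $\xi$ be the power of two in $(\epsilon/32,\epsilon/16]$, and let $\lambda=\gamma/16$. The algorithm is in Figure 3, and the sample size $N$ is fixed below.

> Start from $u=0$, $R=0$, and draw a sample $S$ of $N$ points. While $R<L/\xi$:
> 1. Compute the average $\hat\mu$ of the current measure over $S$.
> 2. If $\hat\mu\ge(1+\xi)\delta$, perform an untruncated step.
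> 3. Otherwise *raise* $R$ by $\xi$, leave $u$ unchanged, and replace $S$ by a fresh sample.
>
> **Output:** among the circuits of Lemma 3.2 with $m=1/\xi$, one with the fewest errors on a fresh sample of $N$ points.

*Figure 3: The reduction with few samples.*

There are at most $T=L/(\xi\beta)$ steps and at most $L/\xi^2$ raises. Call a test *faulty* if it leads to a step although $\mu<\delta$, or to a raise although $\mu>(1+2\xi)\delta$. For a measure independent of $S$, the multiplicative Chernoff bound shows that this has probability $e^{-\Omega(\xi^2\delta N)}$.

To justify reusing $S$, condition on the state at the moment $S$ is drawn and on the coins of $A$. Consider the measures that would arise if we took $T$ steps from that state regardless of the tests. These $T+1$ measures do not depend on $S$, and the measures actually tested on $S$ form a prefix of them. Hence the probability of any faulty test in the whole run is at most
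$$(L/\xi^2+1)(T+1)\,e^{-\Omega(\xi^2\delta N)}.$$
This is at most $\eta/2$ for a suitable $N=O(\frac1{\xi^2\delta}\log\frac T\eta)$.

Suppose no test is faulty. Then all steps are dense, and by Lemma 4.1 they do not increase $\Phi$. By Lemma 3.1(b), a raise increases $\Phi$ by at most $\xi\mu+\xi^2(\mu+\delta)\le(1+5\xi)\xi\delta$. Therefore $\Phi\le(1+5\xi)R\delta$ throughout. At the end $R-L\ge(1-\xi)R$, so by Lemma 3.2 some $C'_i$ has error at most
$$\frac{(1+\xi)(1+5\xi)}{1-\xi}\cdot\frac\delta2\le(1+8\xi)\frac\delta2\le\Big(\frac12+\frac\epsilon4\Big)\delta.$$
Apply the Chernoff bound to each of the $m$ candidates. With probability $1-\eta/2$, this circuit has empirical error below $(\frac12+\frac\epsilon2)\delta$, while every candidate of error above $(\frac12+\epsilon)\delta$ has empirical error above that value. The output then has the required error.

Since nothing was truncated, the output compares a sum of at most $T$ circuits with a fixed threshold. Adding at most $T+1$ constant circuits turns it into a majority. The total number of samples is $O(LN/\xi^2)$, as claimed. Storing $u$ on the current sample ensures that each circuit is evaluated at most once on each sampled point. $\square$

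## 6 Sampling Is Necessary for Error $(1-\epsilon)\delta$

In this section $\mathcal D$ is uniform, and $n\to\infty$ with all other parameters fixed. A *black-box reduction* is a randomized procedure of unlimited computing power with two kinds of actions.

* It may *call* the learner, at most $2^n$ times. The measure may be given by any rule that defines it from $f$ and the previous answers. The answer $C_t:X\to\{-1,1\}$ is stored. The reduction sees neither its description nor the learner's oracle queries.
* It may *inspect* a point $x$. It then learns $f(x)$ and the values $C_t(x)$ of all past and future answers.

Its output is a randomized procedure $C'$ that, on input $x$, may read the stored answers at $x$ and at up to $r$ other points. Our reductions fit this model with $r=0$, as does the majority construction of [2]. The reduction must work for every $f$ and every learner, with no limit on the learner's complexity.

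**THEOREM 6.1. (THEOREM 1.4 RESTATED)** *For every $\epsilon$ there is $\gamma_0>0$ with the following property. Let $\gamma\le\gamma_0$, $\delta\le\frac14$ and $r\le\epsilon/(14\delta)$. Suppose that for all large $n$ a black-box reduction inspects at most $q$ points and, for every $f$ and every $(\delta,\gamma)$-learner for $f$, achieves error at most $(1-\epsilon)\delta$ with probability at least $1-\eta$. Then $q\ge\frac1{3\delta}\ln\frac\epsilon{4\eta}$.*

The learner in the proof returns noisy copies of $f$, as in Freund's lower bound on the number of rounds [7]. We arrange a chain of instances in which the misleading points of one instance look like the helpful points of the next.

*Proof.* Put
$$\xi=\epsilon/14,\quad k=\lceil1/\xi\rceil,\quad b_i=(\xi/2)^i,\quad\gamma_0=b_{k+1}/4,\quad\alpha=(1-2\xi)\delta.$$
In *instance $i$*, for $1\le i\le k$, the function $f$ is uniformly random. Every point independently receives a *bias*, which is $b_i$ with probability $\alpha$, is $-b_{i+1}$ with probability $\alpha$, and is $1$ otherwise. Points of bias $1$ are called *plain*. The *noisy oracle* ignores the measure and returns $C(x)=f(x)z(x)$. Here the $z(x)$ are fresh independent signs, and the mean of $z(x)$ is the bias of $x$.

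**CLAIM 1.** *In each instance, the reduction fails with probability at most $\eta+o(1)$ when run with the noisy oracle.*

*Proof.* With probability $1-o(1)$, at most a $(1-\xi)\delta$ fraction of the points have negative bias. Assume this, and let $M$ have density $\mu\ge\delta$. The points of bias at least $b_i$ contribute at least $\xi\mu$ to the density. So the expectation of $\mathbb E[MfC]$ over the noise is at least
$$\xi\mu b_i-\mu b_{i+1}=\mu b_{i+1}\ge4\gamma\mu.$$
Since $\sum_xM(x)^2\le\mu2^n$, Hoeffding's inequality shows that (1.1) fails with probability at most $\exp(-2\gamma^2\delta2^n)$.

Modify the oracle to return $f$ whenever its answer would violate (1.1) on a dense measure. For every $f$ and every assignment of biases, the modified oracle is a $(\delta,\gamma)$-learner. Over $2^n$ calls it differs from the noisy oracle with probability $o(1)$. $\square$

From now on we use the noisy oracle, with $i$ uniformly random. For fixed $i$, the data at different points (bias, label and answers) are independent. We may assume that exactly $q$ distinct points are inspected. Let $E$ be the event that all of them are plain. In every instance,
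$$\Pr[E]=(1-2\alpha)^q\ge(1-2\delta)^q\ge e^{-3\delta q}.$$
Given $E$, the reduction's view is independent of $i$. Given also the view and $i$, the uninspected points keep their original distribution.

**CLAIM 2.** *Condition on $E$ and on the view, and let $x$ be uninspected. The probability that $x$ is not plain and $C'(x)\ne f(x)$ is at least $(1-\epsilon/2)\delta$.*

*Proof.* Simulate $C'$ on $x$, treating every other uninspected point as plain. Whatever the data at $x$, the simulation departs from the real execution with probability at most $2\alpha r\le2\xi$.

Let $e(b)$ be the probability that the simulation errs when $x$ has bias $b$. This function does not depend on $i$. The answers at $x$ are independent signs of mean $f(x)b$, so negating both $f(x)$ and $b$ leaves their distribution unchanged. Since $f(x)$ is uniform, $e(-b)=1-e(b)$. The probability in the claim is therefore at least
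$$\frac\alpha k\sum_{i=1}^k\big(e(b_i)+1-e(b_{i+1})-4\xi\big)\ \ge\ \alpha\Big(1-\frac1k-4\xi\Big)\ \ge\ (1-7\xi)\delta.\qquad\square$$

Let $Y$ be the contribution of the non-plain points to the error of $C'$. By Claim 2, $\mathbb E[Y\mid E]\ge(1-\epsilon/2)\delta-o(1)$. The fraction of non-plain points is at most $2\delta$ except with probability $o(1)$. This remains true given $E$, because $\Pr[E]$ does not depend on $n$. Hence
$$\mathbb E[Y\mid E]\le(1-\epsilon)\delta+2\delta\Pr[Y>(1-\epsilon)\delta\mid E]+o(1).$$
So the reduction fails with probability at least $\epsilon/4-o(1)$ given $E$. Claim 1 now yields $\eta\ge\frac\epsilon4e^{-3\delta q}$, which is the stated bound. $\square$

We do not know whether the factor $\log\frac1\gamma$ in Corollary 1.2 can be removed, or whether a reduction without samples can reach error $O(\delta)$ with a plain majority vote.

## References

[1] A. Abbas, Y. Chen, T. Nguyen, and R. de Wolf. QuantumBoost: A lazy, yet fast, quantum algorithm for learning with weak hypotheses. arXiv:2510.05089, 2025.

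[2] B. Barak, M. Hardt, and S. Kale. The uniform hardcore lemma via approximate Bregman projections. In *Proc. SODA*, 2009.

[3] A. Beygelzimer, S. Kale, and H. Luo. Optimal and adaptive algorithms for online boosting. In *Proc. ICML*, 2015.

[4] G. Blanc, A. Hayderi, C. Koch, and L.-Y. Tan. The sample complexity of smooth boosting and the tightness of the hardcore theorem. In *Proc. FOCS*, 2024.

[5] C. Domingo and O. Watanabe. MadaBoost: A modification of AdaBoost. In *Proc. COLT*, 2000.

[6] V. Feldman. Distribution-specific agnostic boosting. In *Proc. ICS*, 2010.

[7] Y. Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 121(2):256–285, 1995.

[8] P. Gopalan, M. Prabhakaran, and P. Tankala. Universal hardness from masking channels. arXiv:2611.05296, 2026.

[9] T. Holenstein. Key agreement from weak bit agreement. In *Proc. STOC*, 2005.

[10] R. Impagliazzo. Hard-core distributions for somewhat hard problems. In *Proc. FOCS*, 1995.

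[11] A. Kalai, A. Klivans, Y. Mansour, and R. Servedio. Agnostically learning halfspaces. *SIAM Journal on Computing*, 37(6):1777–1805, 2008.

[12] A. Klivans and R. Servedio. Boosting and hard-core set construction. *Machine Learning*, 51(3):217–238, 2003.

[13] C.-J. Lu, S.-C. Tsai, and H.-L. Wu. Complexity of hard-core set proofs. *Computational Complexity*, 20(1):145–171, 2011.

[14] R. Servedio. Smooth boosting and learning with malicious noise. *Journal of Machine Learning Research*, 4:633–648, 2003.

[15] L. Trevisan, M. Tulsiani, and S. Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In *Proc. CCC*, 2009.

[16] S. Vadhan and C. J. Zheng. A uniform min-max theorem with applications in cryptography. In *Proc. CRYPTO*, 2013.
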